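# A SHORT PROOF OF ROZONOÉR'S THEOREM ON THE MAXIMUM PRINCIPLE AND DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of Theorem 6 of L. I. Rozonoér [1]. The theorem concerns the fixed-time problem with a free right end, in a region where the optimal value is attained and is continuously differentiable. It states that the optimal value satisfies Bellman's equation there, and that minus its gradient along an optimal trajectory is an impulse (adjoint vector) for which the maximum condition holds. The right-hand side of the system and its first derivatives in the state are assumed continuous. The adjoint system is obtained by translating the optimal trajectory by a constant vector and integrating Bellman's inequality along the translated curve. This requires no second derivatives and no information on how solutions depend on their initial data.

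## 1. The Gradient of the Optimal Value as the Impulse of the Maximum Principle

In this section we pose the problem, describe the one difficulty in it, and state the theorem. The proof is in Appendix I.

### a) Posing of the Problem

Consider the system

$$\dot x=f(x,u,t),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1.1}$$

where $U\subset\mathbb R^r$ is closed, and $f$ and its Jacobian matrix $f_x$ are continuous in $(x,u,t)$. The second derivatives of $f$ assumed in [1] will not be needed. Controls are piecewise continuous, with the conventions $u(t)=u(t+0)$ and $u(T)=u(T-0)$. A control together with a corresponding trajectory is called a *process*.

The time $T$ and the vector $c$ are fixed, and $c\cdot x(T)$ is to be minimized. Let $S(x,t)$ be the value of this functional on an optimal process starting from $x$ at time $t$. Let $\Gamma$ be a relatively open subset of the half-space $t\le T$ on which $S$ is defined. Thus, as in [1], an optimal process starts from each point of $\Gamma$. We write

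$$H(x,p,u,t)=p\cdot f(x,u,t).$$

An *impulse* of the process $(x^*,u^*)$ is a solution of the adjoint system

$$\dot p=-f_x(x^*(t),u^*(t),t)^{\mathsf T}p. \tag{1.2}$$

In [1] the maximum condition is always taken with respect to an impulse. We therefore regard (1.2) as part of what must be proved.

### b) The Basic Inequality of Dynamic Programming

By Bellman's optimality principle [2], $S$ cannot decrease along a trajectory, and it is constant along an optimal one. Hence the function

$$R(x,v,t)=S_t(x,t)+S_x(x,t)\cdot f(x,v,t),\qquad v\in U, \tag{1.3}$$

is nonnegative and vanishes along an optimal process. This way of arguing goes back to Carathéodory [3] and is standard in control theory [4, Chapter IV].

The fact that $R$ has a minimum in $v$ gives the maximum condition and Bellman's equation. Since $R$ also has a minimum in $x$, one would like to obtain (1.2) from $R_x=0$. This works if $S$ is twice continuously differentiable [5, §9], and recent expositions still assume such extra smoothness [6; 7, Proposition 3.8]. In the theorem, however, $S$ has only first derivatives, and $R_x$ need not exist.

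We get around this by integrating $R$ in time *before* differentiating in $x$. The integral of $R$ along the translated curve $x^*(t)+z$ turns out to be differentiable at $z=0$, even when $R$ is not differentiable.

### c) Statement of the Theorem

**Theorem** (Rozonoér [1, Theorem 6]). *In the problem of subsection a), let $S$ be continuously differentiable in $\Gamma$. Then:*

*1) Let $(x^*,u^*)$ be an optimal process on $[t_0,T]$, $t_0<T$. At all times for which $(x^*(t),t)\in\Gamma$, the vector*

$$p(t)=-S_x(x^*(t),t)$$

*satisfies*

$$S_t(x^*(t),t)=H(x^*(t),p(t),u^*(t),t)=\max_{v\in U}H(x^*(t),p(t),v,t). \tag{1.4}$$

*On every interval of such times, $p$ is a solution of (1.2).*

*2) In $\Gamma$ the function $S$ solves the boundary problem*

$$S_t(x,t)=\max_{v\in U}\bigl[-S_x(x,t)\cdot f(x,v,t)\bigr]\quad(t<T),\qquad S(x,T)=c\cdot x. \tag{1.5}$$

*In particular, $p(T)=-c$ if $(x^*(T),T)\in\Gamma$.*

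*If the functional is to be maximized, the same assertions hold with min in place of max.*

Geometrically, the translated curve is usually not a trajectory of (1.1). It misses being one by the velocity defect $f(x^*+z,u^*,t)-f(x^*,u^*,t)$, which is of first order in $z$. System (1.2) says that the change in $S$ caused by this defect balances, to first order, the changes caused by moving the two ends of the curve.

## 2. Concerning the Method of Proof

### a) Comparison with Earlier Proofs

Rozonoér applies the control $u^*$ to neighboring initial states and studies the resulting cost $\Phi(x,t)$. He obtains second derivatives of $\Phi$ from the theorem on differentiable dependence on initial data, and derives (1.2) for $-\Phi_x$. He then invokes the maximum principle and finally uses the tangency of the graphs of $\Phi$ and $S$.

Later proofs [4, 8, 9] dispense with the appeal to the maximum principle but keep the neighboring trajectories. The shortest proof we know combines the inequality $R\ge0$ with a first-order comparison of $S$ and $\Phi$, essentially as in Zhou [9]; that comparison is reproduced in Appendix II. Beyond $R\ge0$, it has to

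- construct trajectories from neighboring initial states and continue them;
- bound their deviation by Gronwall's inequality, or differentiate the flow;
- solve (1.2) separately and identify the solution with $-S_x$.

The proof in Appendix I omits all three steps. Once $R\ge0$ is known, it uses only the chain rule and the vanishing of the differential at a minimum. The only fact about differential equations used anywhere in it is local existence of a solution for a constant control. We make no claim about nonsmooth $S$, which is treated in [8–10].

The first step of Appendix I is classical. Our contribution is the second step, which we have not found in the literature, though its ingredients are old. Integrating first to avoid a second derivative is du Bois-Reymond's device in the calculus of variations. The closest result we recall is that of Pliś [11], who showed that $C^1$ solutions of first-order partial differential equations are generated by characteristics. As we remember it, he too replaces second derivatives by differences; we have not re-examined his proof.

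### b) The Role of the Region $\Gamma$

The proof looks only at the part of the trajectory lying in $\Gamma$, and uses the functional only through the optimality principle. It therefore applies unchanged when $x(T)$ is required to lie in a given set, provided the constrained optimal value is attained and continuously differentiable in $\Gamma$, and $\Gamma$ lies in $t<T$. The boundary conditions at $T$ are then omitted. Such an extension is mentioned in [1] without proof.

For a free right end, Rozonoér's proof also yields a fact that his theorem does not state. If the trajectory leaves $\Gamma$, the pieces of $p$ all belong to the one impulse with terminal value $-c$. This involves the motion outside $\Gamma$, and the translation argument does not give it. So that nothing from his proof is lost, Appendix II proves it in the known way. No simplification is claimed there, and the theorem does not depend on it.

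### c) The Terminal Instant

We read the equation in (1.5) as holding for $t<T$, with the boundary condition at $t=T$. If $U$ is bounded, both sides of the equation are continuous, so it holds at $t=T$ too.

For unbounded $U$ it can fail there. Take $U=\mathbb R^2$, $c=(1,0)$ and

$$\dot x_1=-\sin\bigl(u_1(x_2^2+T-t)\bigr),\qquad \dot x_2=u_2.$$

From any point with $t<T$, choose a constant $u_2$ giving $x_2(T)\ne0$, and then a continuous $u_1$ keeping the sine equal to $1$. This is optimal, so $S=x_1+t-T$. At $t=T$, $x_2=0$, the two sides of the equation are $1$ and $0$.

## APPENDIX I

**Proof of the Theorem.** It suffices to treat minimization. Maximization follows on replacing $c,S,p$ by $-c,-S,-p$.

*1. The maximum condition and Bellman's equation.* Let $(x,t)\in\Gamma$, $t<T$, and $v\in U$. Let $y$ be a local solution of (1.1) with the constant control $v$ and $y(t)=x$. For $s$ slightly greater than $t$, we may follow $y$ until time $s$ and continue optimally. Hence $S(y(s),s)\ge S(x,t)$, and the right derivative at $s=t$ gives

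$$R(x,v,t)\ge0. \tag{I.1}$$

Every final portion of an optimal process is optimal, since a better portion would improve the whole process. Thus $S(x^*(t),t)=c\cdot x^*(T)$ whenever $(x^*(t),t)\in\Gamma$, and the right derivative gives

$$R(x^*(t),u^*(t),t)=0. \tag{I.2}$$

Both relations extend to $t=T$ by continuity from the left.

Since $R=S_t-H(x,-S_x,v,t)$, relations (I.1) and (I.2) are exactly (1.4). Applying (1.4) to an optimal process starting from an arbitrary point of $\Gamma$ with $t<T$ gives the equation in (1.5). The boundary condition holds by the definition of $S$.

*2. The adjoint system.* Let $(x^*(t),t)\in\Gamma$ for $a\le t\le b$. By compactness, the translated curve $(x^*(t)+z,t)$ also lies in $\Gamma$ for all small $z\in\mathbb R^n$. Put

$$J(z)=\int_a^b R(x^*(t)+z,u^*(t),t)\,dt .$$

By (I.1) and (I.2), $J(z)\ge0=J(0)$.

The translated curve has velocity $f(x^*,u^*,t)$. Adding and subtracting this velocity in (1.3) and using the chain rule, we get

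$$J(z)=\Bigl[S(x^*(t)+z,t)\Bigr]_{t=a}^{t=b}+\int_a^b S_x(x^*+z,t)\cdot\bigl[f(x^*+z,u^*,t)-f(x^*,u^*,t)\bigr]dt. \tag{I.3}$$

The bracket under the integral vanishes at $z=0$, so the factor $S_x$ does not have to be differentiated. Indeed, by uniform continuity on compact sets, the bracket equals $f_x(x^*,u^*,t)z+o(|z|)$ and the factor equals $-p(t)+o(1)$, both uniformly in $t$. Therefore

$$J(z)=-z\cdot\Bigl[p(b)-p(a)+\int_a^b f_x(x^*,u^*,t)^{\mathsf T}p\,dt\Bigr]+o(|z|).$$

Since $J$ has a minimum at $z=0$, the vector in brackets is zero. As $a$ and $b$ are arbitrary, this is (1.2) in integral form. The theorem is proved. ∎

## APPENDIX II

The following known supplement (cf. [1, 9]) was discussed in section 2b. It is not used in Appendix I.

**Proposition.** *Under the hypotheses of the theorem, let $\psi$ be the solution of (1.2) on $[t_0,T]$ with $\psi(T)=-c$. Then $p(t)=\psi(t)$ whenever $(x^*(t),t)\in\Gamma$.*

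**Proof.** Again it suffices to treat minimization. Fix such a $t$. Let $y$ be the trajectory with control $u^*$ and $y(t)=x^*(t)+z$, and put $\delta=y-x^*$. Let $K$ bound $\|f_x(x,u^*(s),s)\|$ for $|x-x^*(s)|\le1$, $t\le s\le T$.

As long as $|\delta|\le1$, we have $|\dot\delta|\le K|\delta|$, and so $|\delta|\le e^{K(T-t)}|z|$ by Gronwall's inequality. For small $z$, the trajectory $y$ therefore exists up to $T$ and obeys this bound. It follows that

$$\frac{d}{ds}(\psi\cdot\delta)=\psi\cdot\bigl[f(y,u^*,s)-f(x^*,u^*,s)-f_x(x^*,u^*,s)\delta\bigr]=o(|z|)$$

uniformly in $s$. Integrating from $t$ to $T$ and using the definition of $S$, we obtain

$$S(x^*(t)+z,t)-S(x^*(t),t)\le c\cdot\delta(T)=-\psi(t)\cdot z+o(|z|).$$

The left side is $-p(t)\cdot z+o(|z|)$. Since $z$ may have any direction, $p(t)=\psi(t)$. ∎

## LITERATURE CITED

[1] L. I. Rozonoér, "The maximum principle of L. S. Pontryagin in optimal-system theory. Part III," Automation and Remote Control 20, 12, 1517–1532 (1959).

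[2] R. Bellman, Dynamic Programming (Princeton University Press, 1957).

[3] C. Carathéodory, Variationsrechnung und partielle Differentialgleichungen erster Ordnung (Teubner, 1935).

[4] W. H. Fleming and R. W. Rishel, Deterministic and Stochastic Optimal Control (Springer, 1975).

[5] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, The Mathematical Theory of Optimal Processes (Interscience, 1962).

[6] J.-B. Caillau, R. Ferretti, E. Trélat and H. Zidani, "An algorithmic guide for finite-dimensional optimal control problems," arXiv:2212.03157 (2022).

[7] S. S. Sritharan, "Hamilton–Jacobi theory in commutative and non-commutative spaces," arXiv:2612.00658 (2026).

[8] E. N. Barron and R. Jensen, "The Pontryagin maximum principle from dynamic programming and viscosity solutions to first-order partial differential equations," Trans. Amer. Math. Soc. 298, 635–641 (1986).

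[9] X. Y. Zhou, "Maximum principle, dynamic programming, and their connection in deterministic control," J. Optim. Theory Appl. 65, 2, 363–373 (1990).

[10] F. H. Clarke and R. B. Vinter, "The relationship between the maximum principle and dynamic programming," SIAM J. Control Optim. 25, 1291–1311 (1987).

[11] A. Pliś, "Characteristics of non-linear partial differential equations," Bull. Acad. Polon. Sci. Cl. III 2, 419–422 (1954).
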